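# Repeat-and-Repair Packet Scheduling for the AoI–Throughput Tradeoff on a Resource-Constrained Erasure Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the tradeoff among age of information (AoI), throughput $R$ and transmission cost $\eta$ on a link with Bernoulli arrivals of rate $\lambda$ and independent erasures with success probability $p$. Packets may be stored and coded, decoding is error-free, and timing carries no payload information. Without feedback, we show that no packet-level linear code outperforms *repeat-and-repair* policies, which repeat uncoded packets for freshness and recover losses with a long background code. Among all codes, including nonlinear and packet-splitting codes, these policies are optimal within a universal constant. The minimum AoI has order $1/\min\{\lambda,\,p\eta,\,\lambda p+\sqrt{\lambda w}\}$, where $w=p\eta-R$ is the gap to capacity. The policies are asymptotically optimal as $p$ and $w/\lambda$ tend to zero. For $w=0$ and $\eta\ge\lambda$, the minimum AoI is exactly $1/(\lambda p)$. With any finite feedback delay, $w=0$ and $R=\lambda<p$, interleaved retransmission is within a factor $1/(1-\lambda/p)$ of the best code.

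## I. Introduction

Many monitoring systems need both the current state of a source and a record of its past. The first requirement is measured by the age of information (AoI) [1], and the second by the throughput. Serving the newest packet first is age-optimal in a broad class of unconstrained queues [2]. Under a transmission budget with instantaneous feedback, threshold policies are optimal when packets are generated at will [3]. Ji and Xu [4] treated Bernoulli arrivals and obtained the AoI distribution of a single threshold policy. They left two directions open: delayed or absent feedback, and the tradeoff between AoI and throughput under the budget.

These questions are linked. With instantaneous feedback, the transmitter never needs to send something the receiver already has. Without feedback, repeating a fresh packet improves the AoI but produces duplicates, while a long erasure code avoids duplicates but decodes late. Scheduling with limited resources and missing or delayed feedback was studied in [5]–[8], without coding or a throughput requirement. Erasure codes for minimizing the AoI alone were studied in [9], [10], and age–rate tradeoffs for broadcast with feedback in [11].

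The closest work is that of Joshi, Kochman and Wornell [12], who trade throughput against an in-order delivery exponent. Their codes for block-wise feedback already combine repetitions with coded packets, and their converses cover restricted classes of linear codes. The principle that local decodability forces a gap to capacity goes back to Gallager [13].

In this paper, we study the three-way tradeoff on the link of [4], with storage and coding allowed. Theorem 1 shows that, without feedback, any packet-level linear code can be replaced by uncoded repetition and a background code at no loss. Theorem 2 determines the tradeoff over all error-free codes without feedback, up to a universal constant. It also gives the exact leading term for very lossy links near capacity. In particular, suppose the throughput is $\lambda$ and the budget exceeds its minimum $\lambda/p$ by a fraction $g$, with $p^2\ll g\ll1$. Then the minimum AoI follows the square-root law $(1+o(1))/(\lambda\sqrt{2g})$. Theorem 3 treats operation at capacity, with absent or delayed feedback. The converses use the submodularity of entropy [14] and the sprinkling method of random graph theory [15].

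## II. System Model

We consider a slotted point-to-point link. At the beginning of slot $t$, a packet $X_t$ arrives with probability $\lambda\in(0,1]$, independently across slots. Payloads are independent and uniform on a finite alphabet $\mathcal X$, $|\mathcal X|\ge2$, which the designer may choose. Unlike in [4], the transmitter can store all packets.

In slot $u$, the transmitter either stays silent or sends one symbol $Y_u\in\mathcal X$, which is a function of the packets that have arrived. Each symbol is erased independently with probability $\varepsilon=1-p\in(0,1)$. The outcome of slot $u$ is known to the transmitter from slot $u+D$. Thus $D=1$ is instantaneous feedback and $D=\infty$ is no feedback.

The decision to transmit and the encoding function may depend on the arrival times so far, the available feedback and common randomness, but not on the payloads. The receiver knows the encoding functions, and header costs are neglected. A packet is *decoded* when it is a function of the received symbols.

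A code is *packet-level linear* if $\mathcal X=\mathbb F^{\ell}$ for a finite field $\mathbb F$ and each $Y_u$ is an $\mathbb F$-linear combination of whole packets. This covers XOR codes, Reed–Solomon codes across packets and random linear network codes. General codes may also be nonlinear or split packets into fragments.

### A. Data Freshness

Let $U(i)$ be the arrival slot of the newest packet decoded by the end of slot $i$, with $U(i)=0$ if there is none. The AoI and its average are

$$\Delta(i)=i-U(i)+1,\qquad \bar\Delta=\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\mathbb E\Delta(i).$$

For $x\le i$, we have $\Delta(i)>x$ exactly when no packet that arrived in the last $x$ slots has been decoded. Hence $\bar\Delta\ge\sum_{x\ge0}(1-\lambda)^x=1/\lambda$.

### B. Transmission Cost and Throughput

Let $a_i\in\{0,1\}$ indicate a transmission in slot $i$, and let $N(T)$ count the packets decoded by slot $T$. The cost is $\limsup_T T^{-1}\sum_{i\le T}\mathbb Ea_i$, and the throughput is $\liminf_T\mathbb EN(T)/T$. A packet counts toward the throughput however late it is decoded.

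## III. Problem Formulation and Analysis

For $0<\eta\le1$ and $0\le R\le\min\{\lambda,p\eta\}$, we consider

$$\mathbf{P0}:\quad \Delta^*(\eta,R)=\lim_{\zeta\downarrow0}\ \inf\{\bar\Delta:\ \text{cost}\le\eta+\zeta,\ \text{throughput}\ge R-\zeta\}.$$

The infimum is over all codes. Restricting it to packet-level linear codes without feedback defines $\Delta_{\rm lin}(\eta,R)$. The gap to capacity is $w=p\eta-R$, and we write $g=w/\lambda$.

If a packet is sent $m$ times, its mean number of duplicate receptions is

$$\varphi(m)=mp-1+\varepsilon^m.$$

Extend $\varphi$ to $[0,\infty)$ by linear interpolation. It is convex, vanishes on $[0,1]$, and increases strictly afterwards. Define $\mu\ge1$, $\theta$ and $\sigma$ by

$$\varphi(\mu)=g,\qquad \theta=p\mu,\qquad \sigma=\min\{p\eta,\lambda\theta\}.$$

Thus $\mu$ is the number of copies per packet that the gap can pay for.

The slope of $\varphi$ at $s$ is $p(1-\varepsilon^{\lfloor s\rfloor})$, which lies between $p(1-e^{-p(s-1)})$ and $p^2s$. With $y=\theta-p$, integration gives $\theta^2/2\ge g\ge y-1+e^{-y}\ge y^2/(2+y)$. Therefore

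$$\max\{p,\sqrt{2g}\}\le\theta\le p+\sqrt{2g}+g.\tag{1}$$

### A. Entropy Modeling

Fix a code that meets the constraints within $\zeta$. Entropies are taken over the payloads, in base $|\mathcal X|$, with the arrival times, common randomness and erasures fixed.

The *waste* of a received symbol is one minus its entropy given all symbols received earlier. By the chain rule, the total waste up to slot $T$ is the number of received symbols minus their joint entropy. This entropy is at least $N(T)$. Hence the long-term mean waste per slot is at most $w+2\zeta$.

A *window* of length $x\le x_{\max}$ consists of the slots $i-x+1,\dots,i$. We write $\overline{\mathbb E}$ and $\overline{\Pr}$ when $i$ is also drawn uniformly from $\{x_{\max},\dots,T\}$. For large $T$, the totals in a window satisfy

$$\overline{\mathbb E}[\text{arrivals}]=\lambda x,\quad \overline{\mathbb E}[\text{transmissions}]\le(\eta+2\zeta)x,\quad \overline{\mathbb E}[\text{waste}]\le(w+3\zeta)x.\tag{2}$$

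We will bound $\bar\Delta$ from below by summing lower bounds on $\overline{\Pr}(\Delta>x)$ over $0\le x\le x_{\max}$.

Consider an interval of at most $D$ slots. Condition on all arrival times, the common randomness and the erasures before the interval. No outcome of the interval is fed back within it. Its set $V$ of $n$ transmissions and their encoding functions are therefore fixed, and the received set $S$ contains each element of $V$ independently with probability $p$.

Let $\mathcal P$ denote the symbols received before the interval. For $A\subseteq V$ and a packet $t$, define

$$\nu(A)=|A|-H(Y_A\mid\mathcal P),$$

$$h_t(A)=|A|-H(Y_A\mid X_t,\mathcal P)=\nu(A)+I(X_t;Y_A\mid\mathcal P).\tag{3}$$

The waste in the interval is $\nu(S)\ge0$, and we write $W=\mathbb E\nu(S)$. For $u\notin A$, let

$$d_t(u|A)=h_t(A\cup\{u\})-h_t(A)=1-H(Y_u\mid Y_A,X_t,\mathcal P).$$

These definitions give three facts.

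- **(F1)** We have $h_t(\emptyset)=0$, and $d_t(u|A)\in[0,1]$ is nondecreasing in $A$.
- **(F2)** We have $\nu(A)\ge h_t(A)-1$.
- **(F3)** A packet $t$ that arrives in the interval has $H(X_t\mid\mathcal P)=1$. If it is decoded in the interval, then $h_t(S)\ge1$.

### B. Lower Bound on the AoI at Capacity

Let $w=0$. We first show that an interval with little waste contains, for each packet, one symbol whose erasure prevents decoding.

Write $z(A)=H(X_t\mid Y_A,\mathcal P)$ and suppose $n\ge1$. By (3) and (F1),

$$z(\emptyset)-z(V)\le h_t(V)\le\sum_{u\in V}d_t(u|V\setminus\{u\})\le n\nu(V)+\sum_{u\in V}\big[z(V\setminus\{u\})-z(V)\big].$$

Hence some $u\in V$ satisfies

$$z(V\setminus\{u\})\ge z(\emptyset)/n-\nu(V).\tag{4}$$

Choose one such symbol and call it *essential* for $t$.

Now cut a window of length $x\ge1$ into intervals of $D$ slots, starting from its end. The earliest interval may be shorter. A packet arriving in the $j$th last slot is present in $\lceil j/D\rceil$ intervals, where $\lceil j/\infty\rceil=1$.

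Suppose that every interval has $\nu(V)\le\nu_0:=(2x)^{-x}$, and that all essential symbols of the window's packets are erased. By (4) and induction, a packet has conditional entropy at least $(2x)^{-k}$ after $k\le x$ intervals. Thus no packet of the window is decoded.

Given the arrival times, the essential symbols of an interval are fixed at its start. They are all erased with probability at least the product of $\varepsilon^{\lceil j/D\rceil}$ over the packets. Moreover, each interval has $W\ge p^x\nu(V)$. By (2) and Markov's inequality, some interval violates $\nu(V)\le\nu_0$ with probability at most $3\zeta xp^{-x}/\nu_0$. Averaging over the arrivals gives

$$\overline{\Pr}(\Delta>x)\ge\prod_{j=1}^x\big(1-\lambda+\lambda\varepsilon^{\lceil j/D\rceil}\big)-\frac{3\zeta x}{p^x\nu_0}.$$

We sum over $x$, let $\zeta\to0$, and then let $x_{\max}\to\infty$. This proves the following bound.

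**Lemma 1.** *For any feedback delay $D$ and any $\eta\le\min\{1,\lambda/p\}$,*

$$\Delta^*(\eta,p\eta)\ge\Gamma_D:=\sum_{x\ge0}\prod_{j=1}^x\big(1-\lambda+\lambda\varepsilon^{\lceil j/D\rceil}\big).$$

*In particular, $\Gamma_\infty=1/(\lambda p)$.*

### C. Probability of Gradual Decoding

When $w>0$, a general code may deliver a packet through many partial contributions. We show that this is rare on a very lossy link near capacity.

Fix $\delta\in(0,1/4)$ and $L\ge1$. Consider a window of length at most $D$, conditioned as in Section III-A, in which $K$ packets arrive. Assume

$$K\le L/\theta,\qquad pn\le L/\theta,\qquad W\le L\theta.\tag{5}$$

Recall that $p\le\theta$. In this subsection, implied constants depend only on $\delta$ and $L$. We may therefore assume that $\theta$ is small, and in particular that $\varepsilon\ge1/2$.

For each $u\in V$, let $d_{t,u}=d_t(u|S_{<u})$, where $S_{<u}$ is the part of $S$ before $u$. Then $h_t(S)=\sum_{u\in S}d_{t,u}$. Call a packet $t$ of the window *gradual* if $h_t(S)\ge1$ and $d_{t,u}<1-\delta$ for every $u\in S$. Set

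$$\Lambda_t=p\sum_{u\in V}d_{t,u},\qquad b=\theta^{2/5},\qquad\gamma=\theta^{11/20},\qquad\alpha=\delta/5.$$

If a gradual packet exists, one of three cases occurs.

*Case 1: Some gradual $t$ has $\Lambda_t>b$.* Let $E$ be this event intersected with $\{\nu(S)\le1\}$ and $\{|S|\le pn+1/(2\gamma)\}$. By the Markov and Chebyshev inequalities, the intersection removes probability at most $W+4\gamma^2pn=O(\theta^{1/10})$. On $E$, fact (F2) gives $h_t(S)\le2$, so

$$p\sum_{u\notin S}d_{t,u}\ge b-2p\ge b/2.$$

Form a set $J$ by selecting each $u\notin S$ independently with probability $p\gamma/\varepsilon$. By (F1) and (F2),

$$\nu(S\cup J)\ge\sum_{u\in J}d_{t,u}.$$

Given $S$ and the event $u\in J$, the mean of $|J|$ is at most $1+2\gamma pn\le1/(4\gamma)$. Thus $|J|\le1/(2\gamma)$ with conditional probability at least $1/2$. It follows that

$$\mathbb E\big[\nu(S\cup J)\,\mathbf 1\{|S\cup J|\le pn+1/\gamma\}\big]\ge\Pr(E)\,\gamma b/4.\tag{6}$$

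The set $S\cup J$ contains each symbol independently with probability $p(1+\gamma)$. Hence

$$\frac{\Pr(S\cup J=A)}{\Pr(S=A)}=(1+\gamma)^{|A|}\Big(1-\frac{p\gamma}{\varepsilon}\Big)^{n-|A|}\le e^{\gamma(|A|-pn)/\varepsilon}.$$

The left side of (6) is therefore at most $e^2W$. This gives $\Pr(E)\le4e^2W/(\gamma b)=O(\theta^{1/20})$.

*Case 2: Some gradual $t$ has $\Lambda_t\le b$, and the partial sums of $\sum_{u\in S}d_{t,u}$ visit $[1-3\alpha,1-\alpha)$.* Replace $d_{t,u}$ by zero whenever $p\sum_{v\le u}d_{t,v}>b$. This changes nothing when $\Lambda_t\le b$. Each truncated increment depends only on outcomes before $u$. Hence, after any stopping time, the truncated sum gains at least $\alpha$ with conditional probability at most $b/\alpha$.

When the sum first reaches $\alpha$, it is below $\alpha+1-\delta=1-4\alpha$. It gains another $\alpha$ by the time it visits $[1-3\alpha,1-\alpha)$. After that second gain it is still below $1-\alpha$, so it gains a third $\alpha$ to reach one. This case has probability at most $K(b/\alpha)^3=O(\theta^{1/5})$.

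*Case 3: Some gradual $t$ has $\Lambda_t\le b$, and its partial sums skip that interval.* Then a received symbol $u^*$ raises the sum from below $1-3\alpha$ to at least $1-\alpha$. Its increment is below $1-\delta$, so the sum before $u^*$ exceeds $\alpha$.

Scan $V$ in time order, and let $B_u$ be the set of unmarked symbols received before $u$. Mark $u$ with the smallest packet index $r$ of the window, if any, for which

$$p\sum_{v\le u}d_r(v|B_v)\le b,\qquad \alpha\le h_r(B_u)<1-3\alpha,\qquad h_r(B_u\cup\{u\})\ge1-\alpha.$$

In Case 3 some marked symbol is received. Indeed, if none is received before $u^*$, then $B_v=S_{<v}$ for all $v\le u^*$, and $u^*$ is marked.

The scan never reads the outcomes of marked symbols. Given the scan, they are therefore received independently with probability $p$. Let $K'$ be the number of distinct marks. Using mark $r$ requires a truncated sum of mean at most $b$ to reach $\alpha$, as in Case 2. Thus $\mathbb EK'\le Kb/\alpha$.

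Suppose $u<v$ are both received and both carry mark $r$. By (F1),

$$h_r(S)\ge h_r(B_v\cup\{v\})+d_r(u|B_u)\ge1+\alpha,$$

so $\nu(S)\ge\alpha$.

Keep the first $\lfloor1/p\rfloor$ marked symbols, or all of them if there are fewer. Let $M'$ be their number, and let $Q$ count the pairs among them with equal marks. Given the scan, the kept symbols that are received form exactly one such pair with probability $p^2\varepsilon^{M'-2}Q\ge p^2Q/4$. Hence $\mathbb E[p^2Q]\le4W/\alpha$.

The Cauchy–Schwarz inequality gives $M'^2\le K'(2Q+M')$, so $M'\le K'+\sqrt{2K'Q}$. Given the scan, some marked symbol is received with probability at most $2pM'$. The probability of Case 3 is therefore at most

$$2p\,\mathbb EK'+2\sqrt{8W\,\mathbb EK'/\alpha}=O(\theta^{1/5}).$$

Combining the three cases proves Lemma 2.

**Lemma 2.** *For any code and any window of length at most $D$ that satisfies (5), a gradual packet exists with probability at most $C\theta^{1/20}$, where $C$ depends only on $\delta$ and $L$.*

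### D. Lower Bound on the AoI near Capacity

We next show that all other decoding behaves like repetition. Scan a window of length at most $D$ afresh, and let $B_u$ be the set of unmarked symbols received before $u$. Mark $u$ with the smallest packet index $t$ of the window, if any, for which $d_t(u|B_u)\ge1-\delta$.

Let $m_t$ count the symbols with mark $t$, let $Z_t$ count those received, and put $M=\sum_tm_t$. Given the scan, the $Z_t$ are independent $\mathrm{Bin}(m_t,p)$ variables. If all of them vanish, then $B_u=S_{<u}$ throughout, and by (F3) any decoded packet of the window is gradual. Therefore

$$\Pr(\Delta>x)\ge\mathbb E\varepsilon^M-\Pr(\text{a gradual packet exists}).\tag{7}$$

Given $\mathcal P$, the received unmarked symbols and $X_t$, a symbol with mark $t$ has entropy at most $\delta$. Without conditioning on $X_t$, the received symbols with mark $t$ thus have joint entropy at most $\min\{Z_t,1+\delta Z_t\}$. It follows that

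$$\nu(S)\ge\sum_t\big((1-\delta)Z_t-1\big)^+\ge(1-2\delta)\sum_t(Z_t-1)^+.$$

Hence $W\ge(1-2\delta)\,\mathbb E\sum_t\varphi(m_t)$.

Define $\mu'>1$ by $\lambda\varphi(\mu')=(w+3\zeta)/(1-2\delta)$, and let $s>0$ be the slope of a supporting line of $\varphi$ at $\mu'$. By (2),

$$\lambda x\varphi(\mu')\ge\overline{\mathbb E}\sum_t\varphi(m_t)\ge\lambda x\varphi(\mu')+s\big(\overline{\mathbb E}M-\lambda\mu'x\big).$$

Thus $\overline{\mathbb E}M\le\lambda\mu'x$. Convexity and $\varphi(0)=0$ give $\lim_{\zeta\to0}\mu'\le\mu/(1-2\delta)$.

Fix $L_0\ge1$. Suppose $\theta\le1$ and $x\le L_0/(\lambda\theta)\le D$. By (1), we have $w\le\lambda\theta^2/2$ and $p\eta\le3\lambda/2$. For small $\zeta$, (2) and Markov's inequality show that (5) fails with probability at most $4L_0/L$. Then (7), Lemma 2 and Jensen's inequality give

$$\overline{\Pr}(\Delta>x)\ge\varepsilon^{\lambda\mu'x}-4L_0/L-C\theta^{1/20}.$$

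Sum over $x$, let $\zeta\to0$, and use $-\ln\varepsilon\le p/\varepsilon$. We obtain

$$\lambda\theta\,\Delta^*\ge\int_0^{L_0}e^{-y/(\varepsilon(1-2\delta))}\,dy-(L_0+1)\big(4L_0/L+C\theta^{1/20}\big).$$

The right side tends to one when we take $\theta\to0$, $L\to\infty$, $\delta\to0$ and $L_0\to\infty$, in that order.

Finally, no packet of a window is decoded if all its symbols are erased. For $x\le D$, this gives

$$\overline{\Pr}(\Delta>x)\ge\overline{\mathbb E}\varepsilon^n\ge\max\big\{\varepsilon^{(\eta+2\zeta)x},\ 1-p(\eta+2\zeta)x\big\}.$$

The first term yields $p\eta\Delta^*\ge\varepsilon(1-e^{-L_0})$ when $D\ge L_0/(p\eta)$. The second yields $\Delta^*\ge1/(2p\eta)$ when $D=\infty$. We have proved the following.

**Lemma 3.** *For every $\xi>0$ there is $\theta_0\in(0,1]$, depending only on $\xi$, such that $\Delta^*\ge(1-\xi)/\sigma$ whenever $\theta\le\theta_0$ and $D\sigma\ge1/\theta_0$. If $D=\infty$, then $\Delta^*\ge\max\{1/\lambda,1/(2p\eta)\}$ for all parameters.*

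## IV. Repeat-and-Repair Packet Scheduling Policy

In this section, we introduce a policy that handles freshness and throughput separately. We compare it first with linear codes and then with the bounds of Section III.

### A. Repeat-and-Repair Policy

**Definition 1 (Repeat-and-repair policy).** A *repetition schedule* is a possibly randomized scheme that sends only uncoded packets and uses no feedback. A *repeat-and-repair policy* follows a repetition schedule and, in some of its idle slots, sends random linear combinations of an earlier block of packets.

The *duplicate rate* of a schedule is the limsup of its mean number of duplicate receptions per slot. Define

$$\Delta_{\rm rep}(\eta,w)=\lim_{\zeta\downarrow0}\ \inf\{\bar\Delta:\ \text{cost}\le\eta+\zeta,\ \text{duplicate rate}\le w+\zeta\},$$

where the infimum is over repetition schedules. Take a schedule that meets these constraints and has finite $\bar\Delta$. We turn it into a policy with throughput close to $R$.

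We first make the schedule periodic. Each period begins with a refresh phase of $\lceil\sqrt T\rceil$ slots, in which the newest packet of the phase is sent in every slot. A main phase then runs the given schedule for $T$ slots. Each phase uses only its own arrivals and fresh randomness.

For a phase run in isolation, let $\tau$ count the slots at whose end nothing has yet been received. The true AoI exceeds the isolated AoI only in these slots. The excess is at most the AoI inherited from the previous phase, which is independent of $\tau$.

- In a refresh phase, $\mathbb E\tau$ and the mean isolated AoI are $O(1)$. The phase has no reception with probability $O(T^{-1/2})$.
- In a main phase, the isolated AoI has expected sum $O(T)$. The AoI grows by one per slot before the first reception and by at most one afterwards. Hence $\tau$ and the final isolated AoI have second moments $O(T)$ and means $O(\sqrt T)$.

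By induction, the mean inherited AoI is $O(1)$ for main phases and $O(\sqrt T)$ for refresh phases. The restarts thus add $O(\sqrt T)$ per period to the expected AoI sum, the transmissions and the duplicates. For large $T$, the periodic schedule has average AoI at most $\bar\Delta+\zeta$ and cost $c\le\eta+2\zeta$. It delivers distinct packets at a rate $r\ge pc-w-2\zeta$.

Now use idle slots at random, at rate $(\eta-c)^+\le1-c$, for repair symbols. Choose $\beta\in[0,1]$ with

$$\beta(\lambda-r)=\min\big\{\lambda-r,\ (p(\eta-c)-\zeta)^+\big\}.$$

Group the periods into blocks of $k$. Each repair symbol is a uniformly random linear combination of the packets in the first $\lfloor\beta k\rfloor$ periods of the previous block.

The periods are independent and identically distributed. If $\beta(\lambda-r)>0$, the law of large numbers shows that, with probability tending to one, the received repair symbols outnumber the missing packets they cover by an amount linear in $k$. Their coefficient matrix on these packets then has full column rank with probability tending to one. For large $k$, the throughput is at least

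$$r+\beta(\lambda-r)-\zeta\ge\min\{\lambda,p\eta-w\}-4\zeta=R-4\zeta.$$

Repair symbols cannot increase the AoI. Letting $\zeta\to0$ proves Lemma 4.

**Lemma 4.** *For all feasible $(\eta,R)$, we have $\Delta_{\rm lin}(\eta,R)\le\Delta_{\rm rep}(\eta,w)$, and repeat-and-repair policies over any finite field approach this bound.*

### B. Optimality among Linear Codes

We now convert an arbitrary packet-level linear code without feedback into a repetition schedule. Fix the arrival times and common randomness. Identify packet $t$ with a unit vector $e_t$, and symbol $u$ with its coefficient vector $y_u$. A packet is decoded exactly when its unit vector is in the span of the received vectors. The total waste is the number of received vectors minus their rank.

Given a reception pattern, we label the symbols in time order. Let $G_u^{<t}$ be the set of vectors received before slot $u$ whose labels are below $t$. Define

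$$\ell_u=\max\{t:\ e_t\in\mathrm{span}(y_u,G_u^{<t})\},$$

with $\ell_u=0$ if there is no such $t$. The label depends only on outcomes before $u$, and a positive label is a packet that has already arrived. The labels have two properties.

- **(L1)** The span of $G_u^{<t}$ contains no $e_r$ with $r\ge t$. Otherwise, the first vector whose addition put $e_r$ in this span would have label at least $r$.
- **(L2)** If $\ell_u=t>0$, then $y_u\in\mathrm{span}(e_t,G_u^{<t})$. This follows from (L1) and the exchange property.

The schedule draws a *virtual* reception pattern, independent of the real one and with the same law. In slot $u$, it computes $\ell_u$ from the virtual pattern and sends $X_{\ell_u}$ uncoded. It stays silent if $\ell_u=0$ or if the code is silent. This schedule is causal and costs no more than the code.

*Comparison of the AoI.* Fix $1\le t\le i$. Form a hybrid pattern that uses the real outcome when $\ell_u\ge t$, and the virtual outcome otherwise. This choice depends only on earlier outcomes, so the hybrid pattern has the law of the channel.

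Suppose the schedule delivers no packet of index at least $t$ by slot $i$. Then the hybrid pattern receives exactly $G_{i+1}^{<t}$ up to slot $i$. By (L1), the code decodes no such packet under the hybrid pattern. Therefore

$$\Pr\nolimits_{\rm schedule}(U(i)<t)\le\Pr\nolimits_{\rm code}(U(i)<t).\tag{8}$$

*Comparison of duplicates and waste.* Up to slot $T$, let $m_t$ count the symbols with label $t$, and let $Z_t$ count those received in the virtual pattern. The mean number of duplicates of the schedule is

$$\sum_{t\ge1}\big(p\,\mathbb Em_t-1+\mathbb E\varepsilon^{m_t}\big).$$

By (L2), the received vectors with label $t$ add at most one to the rank of those with smaller labels. Also $\mathbb EZ_t=p\,\mathbb Em_t$. The mean waste of the code is thus at least

$$\sum_{t\ge1}\mathbb E(Z_t-1)^+=\sum_{t\ge1}\big(p\,\mathbb Em_t-1+\Pr(Z_t=0)\big).$$

It remains to prove that $\Pr(Z_t=0)\ge\mathbb E\varepsilon^{m_t}$.

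Fix $t$. Run the labeling again on the virtual pattern, but treat every symbol that gets label $t$ as erased. Denote the quantities of this run by $\hat\ell_u$, $\hat G_u^{<r}$ and $\hat m_t$. The two runs agree until a symbol with label $t$ is received, and the second run never reads the outcomes of such symbols. Hence $\Pr(Z_t=0)=\mathbb E\varepsilon^{\hat m_t}$. It suffices to show that

$$\hat\ell_u=t\quad\Longrightarrow\quad\ell_u=t.\tag{9}$$

First suppose that every symbol received before $u$ has the same label in both runs. Then $G_u^{<r}=\hat G_u^{<r}$ for $r\le t$. For $r>t$, property (L2) gives

$$\hat G_u^{<r}\subseteq G_u^{<r}\subseteq\mathrm{span}(e_t,\hat G_u^{<r}).$$

So the labels of $u$ can differ only if $\ell_u=r>\max\{t,\hat\ell_u\}$, with

$$e_r\in\mathrm{span}(y_u,e_t,\hat G_u^{<r}).\tag{10}$$

In that case $\hat\ell_u\ne t$. Otherwise $e_t\in\mathrm{span}(y_u,\hat G_u^{<t})$, and (10) would force $\hat\ell_u\ge r$. This proves (9) up to and including the first received symbol $v$ whose labels differ.

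If such a $v$ exists, put $r=\ell_v$. Since $\hat\ell_v<r$ and $\hat\ell_v\ne t$, the vector $y_v$ belongs to $\hat G_u^{<r}$ for every $u>v$. By (10), we have $e_r\in\mathrm{span}(e_t,\hat G_u^{<r})$ for all these $u$. Then $\hat\ell_u=t$ would again force $\hat\ell_u\ge r$. Thus no later symbol has $\hat\ell_u=t$, and (9) holds throughout.

The schedule therefore has duplicate rate at most $w+2\zeta$. Together with (8) and Lemma 4, this proves our first main result.

**Theorem 1.** *Consider the link of Section II without feedback. For every packet-level linear code there is a repetition schedule that transmits in a subset of the code's slots, has stochastically no larger AoI in every slot, and has no more expected duplicates than the code has expected waste. For all feasible $(\eta,R)$,*

$$\Delta_{\rm lin}(\eta,R)=\Delta_{\rm rep}(\eta,\,p\eta-R),$$

*and repeat-and-repair policies approach this optimum.*

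### C. Selection of the Schedule

A simple frame schedule matches the bounds of Lemma 3. Choose a frame length $F$ and an integer $1\le k\le\lambda F$, and put $n=\lfloor\min\{\eta F,\mu k\}\rfloor$. If at least $k$ packets arrived in the previous frame, send $n$ copies spread as evenly as possible over $k$ of them. Otherwise stay silent.

The cost is at most $\eta$, and the mean number of duplicates per frame is at most $k\varphi(n/k)\le wF$. Frames after the first deliver a packet independently, each with probability

$$q=\Pr(\mathrm{Bin}(F,\lambda)\ge k)\,(1-\varepsilon^n).$$

If the last completed successful frame was $j$ frames ago, the AoI is at most $(j+2)F$. Hence

$$\Delta^*\le\Delta_{\rm rep}\le F(2+1/q).\tag{11}$$

For small $\theta$, choose $F=\lceil1/(\sqrt\theta\min\{\eta,\lambda\})\rceil$ and $k=\lfloor(1-\theta^{1/6})\lambda F\rfloor$. Then $\lambda F$ and $\eta F$ are at least $\theta^{-1/2}$, while $\sigma F\le\sqrt\theta+\theta$. By Chebyshev's inequality, at least $k$ packets arrive with probability at least $1-\theta^{1/6}$. Thus $q=(1+o(1))\sigma F$, and (11) gives $\Delta_{\rm rep}\le(1+o(1))/\sigma$, uniformly as $\theta\to0$.

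For general parameters, let $\kappa=\min\{\lambda,p\eta,\lambda p+\sqrt{\lambda w}\}$. Choose $F=\lceil4/\kappa\rceil\le5/\kappa$ and $k=\lfloor\lambda F\rfloor\ge3\lambda F/4$. By (1), we have $\lambda\theta\ge\kappa/2$, so $pn\ge1/2$. A binomial variable is at least the floor of its mean with probability at least $1/2$. Hence $q\ge(1-e^{-1/2})/2$, and (11) gives $\Delta_{\rm rep}\le36/\kappa$.

For the matching converse with $D=\infty$, take $\xi=1/2$ in Lemma 3. By (1), we have $\theta\le3(p+\sqrt g)$ whenever $g\le1$.

- If $\theta\le\theta_0$, then $g\le1/2$, and Lemma 3 gives $\Delta^*\ge1/(6\lambda(p+\sqrt g))$.
- If $\theta>\theta_0$, then $p+\sqrt g\ge\theta_0/3$, so $\Delta^*\ge1/\lambda\ge\theta_0/(3\lambda(p+\sqrt g))$.

The last statement of Lemma 3 covers the other two terms of $\kappa$. We have proved our second main result.

**Theorem 2.** *Consider the link of Section II with arbitrary codes and any feasible $(\eta,R)$.*

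*(a) There is a universal constant $c_0>0$ such that, without feedback,*

$$\frac{c_0}{\min\{\lambda,\,p\eta,\,\lambda p+\sqrt{\lambda w}\}}\le\Delta^*(\eta,R)\le\frac{36}{\min\{\lambda,\,p\eta,\,\lambda p+\sqrt{\lambda w}\}}.$$

*(b) Let $p\to0$ and $w/\lambda\to0$, with either no feedback or $D\sigma\to\infty$. Then, uniformly in the remaining parameters,*

$$\Delta^*(\eta,R)=\frac{1+o(1)}{\min\{p\eta,\ \lambda p\mu\}},\qquad\text{where }\mu\ge1\text{ and }\varphi(\mu)=w/\lambda.$$

*Both upper bounds are achieved by repeat-and-repair policies.*

Take $R=\lambda$ and $\eta=(1+g)\lambda/p\le1$ without feedback. If $g\to0$ and $p^2/g\to0$, then (1) gives $\theta\sim\sqrt{2g}$. Part (b) reduces to the square-root law

$$\Delta^*=\frac{1+o(1)}{\lambda\sqrt{2g}}.$$

### D. Operation at Capacity

Sending each packet once, on arrival, has cost $\lambda$, no duplicates and average AoI $1/(\lambda p)$. By Lemma 4, it meets the bound $\Gamma_\infty$ of Lemma 1 whenever $\eta\ge\lambda$.

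For finite $D$ and $\lambda<p$, we use the standard interleaving of $D$ stop-and-wait retransmission processes. Each residue class of slots modulo $D$ serves its own arrivals, and always sends its newest undelivered packet. A class learns each outcome before its next slot. Its queue is stable, so the throughput is $\lambda$ and the cost is $\lambda/p$.

Let $Q_k$ be the probability that a class has delivered none of the packets that arrived in its last $k$ slots. Conditioning on the earliest of these slots gives

$$Q_k=(1-\lambda)Q_{k-1}+\lambda\varepsilon^k,\qquad Q_0=1.$$

Put $\rho=1-\lambda/p$. We have $Q_{k-1}\ge(1-\lambda)^{k-1}$ and $\varepsilon/(1-\lambda)\le1-\rho p$. Therefore

$$\frac{Q_k}{Q_{k-1}}\le1-\lambda\big(1-(1-\rho p)^k\big)\le1-\rho\lambda(1-\varepsilon^k),$$

where the last step uses the concavity of $y\mapsto1-(1-y)^k$. The classes are independent, so

$$\Pr(\Delta(i)>x)\le\prod_{j=1}^x(1-\rho\pi_j),\qquad\pi_j=\lambda\big(1-\varepsilon^{\lceil j/D\rceil}\big).$$

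Consider independent trials with success probabilities $\pi_j$, and retain each success with probability $\rho$. The sum of the products above over $x\ge0$ is the mean time to the first retained success. The mean time to the first success is $\Gamma_D$. Since $\pi_j$ is nondecreasing, every later wait has mean at most $\Gamma_D$. Thus $\bar\Delta\le\Gamma_D/\rho$. With Lemma 1, this proves our third main result.

**Theorem 3.** *Consider the link of Section II with arbitrary codes, operated at capacity.*

*(a) Without feedback, for every $p\in(0,1)$ and $\lambda\le\eta\le\min\{1,\lambda/p\}$,*

$$\Delta^*(\eta,p\eta)=\frac1{\lambda p}.$$

*(b) For every finite feedback delay $D$ and $\lambda<p$,*

$$\Gamma_D\le\Delta^*(\lambda/p,\lambda)\le\frac{\Gamma_D}{1-\lambda/p},$$

*and interleaved retransmission satisfies the upper bound.*

For $D=1$, this scheme has average AoI $\sum_kQ_k=1/\lambda+\varepsilon/p$, the unconstrained optimum quoted in [4]. Full throughput therefore costs no freshness under instantaneous feedback. At the same throughput and budget, removing the feedback multiplies the minimum AoI by $1/(p+\lambda\varepsilon)$, which is unbounded as $p\to0$.

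## V. Numerical Results

The table evaluates the closed forms at throughput $R=\lambda$ and the smallest feasible budget $\eta=\lambda/p$. The first row uses the parameters of [4].

| $\lambda$ | $p$ | $\eta$ | AoI with instantaneous feedback | Minimum AoI without feedback |
|---|---|---|---|---|
| 0.5 | 0.8 | 0.625 | 2.25 | 2.5 |
| 0.1 | 0.2 | 0.5 | 14 | 50 |
| 0.005 | 0.01 | 0.5 | 299 | 20000 |

The loss is small on a good channel and large on a poor one, where a little extra budget has a strong effect. In the last row, $\mu=10$ requires $g=\varphi(10)\approx0.0044$, or about $0.44\%$ more transmissions. The leading term of Theorem 2(b) then falls from $20000$ to $2000$. This last figure is an asymptotic approximation, whereas the table entries are exact.

## VI. Conclusion

This paper studied the tradeoff among AoI, throughput and transmission cost on an erasure link with Bernoulli arrivals. Without feedback, uncoded repetition with a background code is exactly optimal among packet-level linear codes. Among all error-free codes, it is optimal within a universal constant, asymptotically optimal on very lossy links near capacity, and exactly optimal at capacity when $\eta\ge\lambda$. With delayed feedback and full throughput at capacity, interleaved retransmission is asymptotically optimal as $\lambda/p\to0$.

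We have not solved the scheduling problem $\Delta_{\rm rep}$ in closed form for all parameters. Two other questions also remain open: the exact gain, if any, from splitting packets at moderate erasure rates, and the full tradeoff when both the feedback delay and the gap to capacity are moderate.
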